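# Rustichini's Regret with Infinitely Many Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial monitoring, feedback may be too weak to identify the best action. Rustichini's regret therefore judges the learner against the worst outcome distribution consistent with the signals. With finitely many outcomes, this regret can always be made sublinear. For deterministic signals, its growth exponent is given by an information ratio and attained by a stationary adversary. We determine which of these facts survive when the actions are finite and the outcome set is arbitrary. First, we prove that oblivious and stationary adversaries force the same asymptotic regret per round in every game. Second, we show that the exponents separate completely. The exponents of the information ratio, the stationary regret and the oblivious regret satisfy $\gamma\le\alpha\le\beta$, and every such triple in $[0,1)$ occurs when signals may be random. Third, we classify the learnability of two-armed comparison games, whose signals are deterministic. All have a bounded information ratio, yet some have linear regret, and others are learnable against oblivious but not adaptive adversaries.

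## 1. Introduction

A learner often cannot observe the loss that it is asked to minimize. A physician sees a patient's response to the treatment given, but never learns whether the other treatment would have done better. Rustichini (1999) proposed a benchmark for such problems: the best loss that can be guaranteed given the signal distribution of every action. He proved that it is attainable in every finite game. Lugosi et al. (2008) gave rates, and Perchet (2011) and Kwon and Perchet (2017) obtained the worst-case optimal rate $n^{2/3}$ over $n$ rounds.

The sharpest general result is due to Lattimore (2022). For finitely many actions and deterministic signals, he showed that an information ratio determines the minimax exponent and that a stationary adversary attains it. His theorem covers the standard regret with arbitrary outcomes, and Rustichini's regret with finitely many outcomes. It leaves out Rustichini's regret with infinitely many outcomes, which includes the physician's problem with real-valued responses.

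In this paper, we resolve whether the theorem extends to that case. Neither conclusion about exponents holds in Rustichini's model, and the failure of the information ratio already occurs with two actions and deterministic signals. The equivalence between stationary and oblivious adversaries does survive at the level of regret per round. We prove it with a reduction, *Lagged Play*, that needs no compactness or continuity and never estimates a loss. We also show that the equivalence does not extend to adaptive adversaries.

## 2. Preliminaries

Under the standard regret, finite games fall into four classes (Bartók et al., 2014). Larger problems have been analyzed through one-round trade-offs between regret and information (Lattimore and György, 2021; Foster et al., 2022). These analyses maintain weights on a set of comparators. In a finite game, Rustichini's benchmark is a minimum of finitely many linear functions, which can serve as the comparators. With infinitely many outcomes there may be infinitely many such functions, even for two actions. Below, we 1) define the games, 2) define the objective, and 3) introduce the exponents to be compared.

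### 2.1. Partial Monitoring Games

A game has actions $[k]$ with $k\ge2$, an arbitrary outcome set $\mathcal Z$, a loss $L:[k]\times\mathcal Z\to[0,1]$, and a finitely supported signal distribution $S(a,z)$ for every action and outcome. Signals are *deterministic* if each $S(a,z)$ is a point mass.

Let $\Delta_k$ be the set of distributions over actions, called policies, and let $\mathcal K$ be the set of finitely supported distributions on $\mathcal Z$. We extend $L$ and $S$ linearly.

The learner knows the game and the horizon $n$. An oblivious adversary fixes $x_1,\dots,x_n\in\mathcal K$. In round $t$, the learner chooses $\pi_t\in\Delta_k$ from its history and internal randomness, draws $a_t\sim\pi_t$, and observes a signal drawn from $S(a_t,x_t)$.

### 2.2. Learning Objective

Write $y\sim x$ if $S(a,y)=S(a,x)$ for all $a$, and define
$$
V(\pi,x)=\sup_{y\sim x}L(\pi,y),\qquad V_\star(x)=\min_{\pi}V(\pi,x),\qquad \Delta(\pi,x)=V(\pi,x)-V_\star(x).
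$$
The function $V(\cdot,x)$ is convex and 1-Lipschitz in total variation. Since $\sim$ is preserved under mixing, $V(\pi,\cdot)$ and $V_\star$ are concave. As in Lattimore (2022), the minimax regret is
$$
R_n=\inf_{\text{learner}}\ \sup_{x_1,\dots,x_n}\left\{\mathbb E\sum_{t=1}^nV(\pi_t,x_t)-nV_\star(\bar x)\right\},\qquad \bar x=\frac1n\sum_{t=1}^nx_t .
$$
Let $R_n^{\rm iid}$ be the same quantity with the supremum restricted to constant sequences.

An *adaptive* adversary instead chooses each outcome $z_t$ from the past actions and signals and its own randomness. Let $R_n^{\rm ada}$ be the minimax value of $\mathbb E[\sum_tL(a_t,z_t)-nV_\star(\hat x)]$, where $\hat x$ is the empirical distribution of the outcomes.

### 2.3. Three Exponents

For a finitely supported prior $\mu$ on $\mathcal K$ with mean $x_\mu$, let
$$
\Delta(\pi,\mu)=\mathbb E_{x\sim\mu}\Delta(\pi,x),\qquad
I(\pi,\mu)=\sum_a\pi(a)\sum_{x\in\operatorname{supp}\mu}\mathrm{KL}\big(S(a,x_\mu),S(a,x)\big).
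$$
The information ratio is $\Psi^\lambda=\sup_\mu\inf_\pi\Delta(\pi,\mu)^\lambda/I(\pi,\mu)$, with $0/0=0$. Let $\lambda_\star=\inf\{\lambda>1:\Psi^\lambda<\infty\}$, where $\inf\emptyset=\infty$. Lattimore limits the support size of $\mu$ to the number of linear pieces of $V_\star$. Our results hold under any limit of at least two. Define
$$
\gamma=1-\frac1{\lambda_\star},\qquad
\alpha=\limsup_{n\to\infty}\frac{\log(1+R_n^{\rm iid})}{\log n},\qquad
\beta=\limsup_{n\to\infty}\frac{\log(1+R_n)}{\log n}.
$$
For finite $\mathcal Z$ and deterministic signals, Lattimore (2022, Theorem 3 and its proof) shows that $\gamma=\alpha=\beta$.

## 3. From Stationary to Oblivious Adversaries

Our reduction converts a decision rule for independent samples into an online learner. We first describe these rules and the prediction technique on which it builds.

### 3.1. Batch Rules and Selective Prediction

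A *batch rule* $\psi$ receives $m$ independent signals from each of $S(1,x),\dots,S(k,x)$ and returns a policy, possibly at random. Its best worst-case error is
$$
\varepsilon_m=\inf_\psi\sup_{x\in\mathcal K}\mathbb E\,\Delta(\psi,x),
$$
which is nonincreasing in $m$.

Drucker (2013) showed that the density of an arbitrary binary sequence on a window can be predicted from the preceding window, provided the length and position are random. Qiao and Valiant (2019) extended this to statistics that are concave under concatenation. We apply their argument to the entire function $V(\cdot,x)$.

### 3.2. Lagged Play

For $n\ge8$, let $m=\lfloor n^{1/12}\rfloor$, $\ell_0=\lceil n^{1/3}\rceil$ and $D=\lfloor\frac13\log_2n\rfloor$. Fix a batch rule $\psi$. Lagged Play has three components.

**First Component: Choose a Random Time Scale.** Draw $j$ uniformly from $\{0,\dots,D-1\}$ and set $\ell=2^j\ell_0$. Draw a starting round uniformly from $[\ell]$. From there, form consecutive blocks of length $\ell$ for as long as they fit.

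**Second Component: Sample the Current Block.** In each block, draw $m$ rounds for each action, uniformly and with replacement. If the $km$ rounds are distinct, play the assigned actions in them and apply $\psi$ to their signals. Otherwise, do not sample, and let the block's output be arbitrary.

**Third Component: Play the Previous Output.** In the remaining rounds of a block, play the output of the preceding block. Play arbitrarily where no policy has been specified.

The rule $\psi$ only names a good policy, so it supplies no losses for an experts algorithm. The random scale makes losses unnecessary. Since $V$ is bounded and concave in $x$, it can differ substantially between adjacent blocks at only a few scales.

### 3.3. Theoretical Guarantees

**Theorem 3.1.** *For every game and every $n\ge8$,*
$$
\varepsilon_n\le\frac{R_n^{\rm iid}}n\le\frac{R_n}n\le\varepsilon_m+4D^{-1/(k+1)}+2k^2n^{-1/6}.
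$$
*Consequently, the following limits exist and are equal:*
$$
\lim_{n\to\infty}\frac{R_n}{n}=\lim_{n\to\infty}\frac{R_n^{\rm iid}}{n}=\lim_{m\to\infty}\varepsilon_m .
$$

Appendix B contains the proof. In particular, sublinear regret is possible exactly when near-optimal policies can be learned uniformly from independent samples. The next theorem describes how the rates can differ.

**Theorem 3.2.** *Every game satisfies $\gamma\le\alpha\le\beta$. Conversely, for all $0\le\gamma_0\le\alpha_0\le\beta_0<1$, there is a game with $O((1-\beta_0)^{-2})$ actions and $(\gamma,\alpha,\beta)=(\gamma_0,\alpha_0,\beta_0)$. Its signals are random and do not depend on the action.*

Appendix C contains the proof. Thus the two inequalities are the only relations among exponents below one. For example, a game can have stationary regret $n^{o(1)}$ and oblivious exponent $0.99$. Hence the overhead in Theorem 3.1 cannot be replaced by $O(n^{-c})$ with $c>0$ independent of $k$.

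## 4. Application to Comparison Games

The games in Theorem 3.2 are built for the purpose. This section asks three questions about a natural class with deterministic signals. Q1) Does a bounded information ratio imply learnability? Q2) Which games are learnable? Q3) Does the answer change for adaptive adversaries?

### 4.1. Game Description

Let $M:\Sigma_1\times\Sigma_2\to\{0,1\}$ be a nonempty, possibly infinite matrix. An outcome is any pair $z=(z_1,z_2)\in\Sigma_1\times\Sigma_2$. Action $a\in\{1,2\}$ reveals $z_a$, and
$$
L(1,z)=M(z),\qquad L(2,z)=1-M(z).
$$
Thus $M$ specifies which arm loses a comparison, and $V$ is a maximum over couplings of the two response distributions. The physician's problem is $M(z)=\mathbf 1\{z_1<z_2\}$ on $\mathbb R^2$. Bounds of this kind arise in the partial identification of treatment effects (Fan and Park, 2010).

Let $\nu(M)$ be the supremum of the sizes of square submatrices that equal an identity matrix or its complement, up to the order of rows and columns.

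### 4.2. Results

**Theorem 4.1.** *For every comparison game:*

1. *$\Psi^3\le63$, so $\gamma\le2/3$.*
2. *If $\nu(M)<\infty$, then $R_n=O(\sqrt{\nu(M)}\,n^{4/5})$. Otherwise, $R_n^{\rm iid}\ge n/4$ for all $n$.*
3. *If $M$ has finitely many distinct rows, then $R_n^{\rm ada}=o(n)$. Otherwise, $R_n^{\rm ada}\ge n/4$ for all $n$.*

Appendix D contains the proof.

For Q1, the infinite identity matrix has a bounded information ratio and linear stationary regret. Part 1 uses only Pinsker's inequality, so replacing $I$ by mutual information does not repair the characterization.

For Q2, part 2 shows that large identity submatrices and their complements are the only obstructions.

For Q3, part 3 shows that Rustichini's guarantee against adaptive adversaries holds only for comparison games that reduce to finite ones. The physician's problem has $\nu(M)=1$ and infinitely many distinct rows. It is therefore learnable against oblivious adversaries but has linear regret against adaptive ones.

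## 5. Discussion

Three questions remain open. First, we do not know whether $\alpha<1$ and $\beta=1$ can occur together. By Theorem 3.1, such a game would still have sublinear regret. Second, our games with $\alpha<\beta$ use random signals, which Rustichini's model allows and Lattimore's does not. For deterministic signals, we separate $\gamma$ from $\alpha$ and oblivious from adaptive adversaries, but not $\alpha$ from $\beta$. Finally, we do not claim that the exponent $4/5$ in Theorem 4.1 is optimal.

## 6. Conclusion

With finitely many actions and arbitrary outcomes, stationary adversaries determine the asymptotic Rustichini regret per round against oblivious ones. They do not determine its growth exponent, and neither does the information ratio. In comparison games, learnability against each type of adversary can be read from the comparison matrix.

## Appendix A. Auxiliary Propositions

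Extend $x_1,\dots,x_n$ periodically, and define
$$
F_{t,\ell}(\pi)=V\Big(\pi,\frac1\ell\sum_{s=t}^{t+\ell-1}x_s\Big),\qquad
\omega_{t,\ell}=\max_\pi|F_{t,\ell}(\pi)-F_{t+\ell,\ell}(\pi)|.
$$

**Lemma A.1.** *If $t$ is uniform on $[n]$ and $\ell$ is independently uniform on $\{2^j\ell_0:0\le j<D\}$, then $\mathbb E\,\omega_{t,\ell}\le4D^{-1/(k+1)}$.*

*Proof.* Let $\|\cdot\|$ be the $L^2$ norm for the uniform probability measure on $\Delta_k$. Put $G_\ell=\frac1n\sum_{t=1}^n\|1-F_{t,\ell}\|^2\in[0,1]$. Concavity gives
$$
0\le1-F_{t,2\ell}\le\tfrac12(1-F_{t,\ell})+\tfrac12(1-F_{t+\ell,\ell}).
$$
By the parallelogram identity and periodicity,
$$
G_{2\ell}\le G_\ell-\frac1{4n}\sum_{t=1}^n\|F_{t,\ell}-F_{t+\ell,\ell}\|^2. \tag{1}
$$
The function $g=F_{t,\ell}-F_{t+\ell,\ell}$ is 2-Lipschitz in total variation. If $|g(\pi_0)|=\omega_{t,\ell}=\omega$, then $|g|\ge\omega/2$ on $(1-\omega/4)\pi_0+(\omega/4)\Delta_k$. This set has measure $(\omega/4)^{k-1}$, so $\|g\|^2\ge4(\omega/4)^{k+1}$.

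Summing (1) over the $D$ scales gives $\mathbb E(\omega_{t,\ell}/4)^{k+1}\le1/D$. Jensen's inequality completes the proof. ∎

**Lemma A.2.** *If $\lambda>1$ and $R_n^{\rm iid}<r_n:=Cn^{1-1/\lambda}$ for all $n$, then $\Psi^\lambda<\infty$.*

The stopping time and the final mixing step follow Lattimore (2022). Helly's theorem replaces his polyhedral argument, which requires finitely many outcomes.

*Proof.* Fix $\mu$, and let $\pi_\star$ attain $\Delta_\star=\min_\pi\Delta(\pi,\mu)$. We may assume that $\Delta_\star>0$ and that every action has finite information, since otherwise the ratio at $\mu$ is zero.

Let $\eta=1/(8k)$, and let $n$ be the least positive integer with $r_n/(\eta n)<\Delta_\star$. Then $r_n\le C'\Delta_\star^{1-\lambda}$, where $C'$ does not depend on $\mu$.

Take a learner with stationary regret at most $r_n$. Let $T$ be the first round with $\sum_{t\le T}I(\pi_t,\mu)\ge\eta^2$, or $n$ if there is none. Put $W=\sum_{t\le T}\pi_t\in\mathbb R_+^k$. Write $\mathbb P_x$ for its law against the constant sequence $x$, and $\mathbb P=\mathbb P_{x_\mu}$.

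The vector $W$ is determined before the signal of round $T$ is observed. For $x\in\operatorname{supp}\mu$, the chain rule therefore gives $\mathrm{KL}(\mathbb P,\mathbb P_x)\le\eta^2$. By Pinsker's inequality, these laws are within $\eta$ in total variation.

Writing $|w|=\sum_aw(a)$, consider the convex sets
$$
\mathcal C_x=\big\{w\in\mathbb R_+^k:\ |w|\ge1,\ \ |w|\,\Delta(w/|w|,x)\le r_n/\eta\big\}.
$$
Convexity gives $|W|\Delta(W/|W|,x)\le\sum_{t\le n}\Delta(\pi_t,x)$. By Markov's inequality, $\mathbb P_x(W\notin\mathcal C_x)\le\eta$. Hence $\mathbb P(W\notin\mathcal C_x)\le2\eta$.

Extend $I(\cdot,\mu)$ linearly. The vector $W$ always lies in one of the halfspaces $\{|w|\ge n\}$ and $\{I(w,\mu)\ge\eta^2\}$. One of them, $\mathcal H$, has $\mathbb P$-probability at least $1/2$. Since $2\eta(k+1)<1/2$, any $k+1$ or fewer of the sets $\mathcal C_x\cap\mathcal H$ intersect. By Helly's theorem, they all contain a common point $w$.

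The policy $\pi=w/|w|$ satisfies $\Delta(\pi,\mu)\le r_n/(\eta|w|)$. Our choice of $n$ rules out $|w|\ge n$. Thus
$$
I(\pi,\mu)\ge\eta^2/|w|\ge\eta^3\Delta(\pi,\mu)/r_n.
$$
Let $q=\Delta_\star/\Delta(\pi,\mu)$ and $\pi'=q\pi+(1-q)\pi_\star$. Then $\Delta(\pi',\mu)\le2\Delta_\star$ and $I(\pi',\mu)\ge\eta^3\Delta_\star/r_n$. The ratio at $\mu$ is at most $2^\lambda C'/\eta^3$. ∎

## Appendix B. Proof of Theorem 3.1

The proof has three steps:

1. Obtaining a batch rule from an online learner.
2. Bounding the error of one block.
3. Summing over blocks.

### B.1. Obtaining a Batch Rule

With $n$ samples per action, a batch rule can simulate any online learner against a constant sequence and return $\frac1n\sum_t\pi_t$. Convexity gives $\varepsilon_n\le R_n^{\rm iid}/n$. The inequality $R_n^{\rm iid}\le R_n$ holds by definition.

### B.2. The Error of One Block

Let $\psi$ have worst-case error $\varepsilon$. Condition on the scale and the starting round. Denote the blocks by $B_1,\dots,B_r$, their first rounds by $t_i$, their average distributions by $\bar x_i$, and their outputs by $\hat\pi_i$.

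Imagine drawing a fresh signal for each of the $km$ selected rounds of $B_i$, even when rounds coincide. This gives $m$ independent samples from each $S(a,\bar x_i)$. It agrees with the real experiment unless two rounds coincide, which has probability at most $(km)^2/(2\ell)$. Hence
$$
\mathbb E\,V(\hat\pi_i,\bar x_i)\le V_\star(\bar x_i)+\varepsilon+\frac{(km)^2}{2\ell}. \tag{2}
$$

### B.3. Summing over Blocks

For $i<r$, concavity gives
$$
\sum_{t\in B_{i+1}}V(\pi_t,x_t)\le km+\ell\,V(\hat\pi_i,\bar x_{i+1})\le km+\ell\,V(\hat\pi_i,\bar x_i)+\ell\,\omega_{t_i,\ell}. \tag{3}
$$
At most $3\ell$ rounds lie outside $B_2,\dots,B_r$. Since $V_\star$ is concave and nonnegative, $\sum_{i<r}\ell V_\star(\bar x_i)\le nV_\star(\bar x)$.

Given $\ell$, each round starts a block with probability at most $1/\ell$. Lemma A.1 therefore gives $\mathbb E\sum_{i<r}\ell\,\omega_{t_i,\ell}\le4nD^{-1/(k+1)}$.

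Combining these facts with (2), (3) and $n^{1/3}\le\ell\le n^{2/3}$, the regret per round is at most
$$
\varepsilon+4D^{-1/(k+1)}+(k^2/2+k+3)\,n^{-1/6}.
$$
For $k\ge2$, the last coefficient is at most $2k^2$. Letting $\varepsilon\downarrow\varepsilon_m$ proves the inequality. The limits follow because $m,D\to\infty$. ∎

## Appendix C. Proof of Theorem 3.2

Lemma A.2 gives $\gamma\le\alpha$, and $\alpha\le\beta$ holds by definition. For the converse, we first show how to combine learning problems into one game. We then construct one type of problem for each exponent.

### C.1. Combining Problems

Take a countable set of *items*, partitioned into *families*. The families are in turn partitioned into *problems*. Each item $i$ has a finitely supported signal law $P_i$ and a loss function
$$
f_i(\pi)=\sup_{b\in\mathcal B_i}\langle b,\pi\rangle,\qquad \emptyset\ne\mathcal B_i\subseteq[0,1]^k.
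$$
We require the laws $P_i$ to be linearly independent, and different problems to use disjoint signal sets.

The combined game has two kinds of outcomes, whose signals do not depend on the action:

- For each item $i$ and each $b\in\mathcal B_i$, there is an outcome with signal law $P_i$ and loss vector $b$.
- For each finitely supported distribution $w$ on items that charges at least two families, there is an outcome with signal law $\sum_iw_iP_i$ and loss 1 for every action.

The signal law of any $x\in\mathcal K$ equals $\sum_iw_iP_i$ for a unique $w=w(x)$, which is affine in $x$. If $w$ charges only one family, no $y\sim x$ can charge an outcome of the second kind. Thus
$$
V(\pi,x)=
\begin{cases}
\sum_iw_if_i(\pi),&\text{if $w(x)$ charges one family},\\
1,&\text{otherwise}.
\end{cases} \tag{4}
$$

For a problem $G$, let $R_n(G)$ be the minimax regret over sequences whose items all belong to one unknown family of $G$. Then
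$$
\sup_GR_n(G)\le R_n\le1+\sup_GR_n(G), \tag{5}
$$
and the same holds for constant sequences.

The lower bound is immediate. For the upper bound, identify $G$ from the first signal and follow a near-optimal learner for $G$ from the second round. If the sequence charges one family, this costs at most one extra unit. Otherwise $V_\star(\bar x)=1$, so the regret is nonpositive whatever is played.

### C.2. Problems for the Exponents $\gamma$ and $\alpha$

For each integer $N\ge2$, we define problems $\mathsf A_N$ and $\mathsf B_N$. Each has two families of one item, with losses $s\pi(1)$ and $s(1-\pi(1))$.

**Problem $\mathsf A_N$.** Set $s=N^{\gamma_0-1}$. The signals are Bernoulli with means $1/2\pm\xi$, where $\xi=1/(4\sqrt N)$.

Majority vote errs after $t$ signals with probability at most $e^{-2\xi^2t}$. These probabilities sum to at most $9N$, so
$$
R_n(\mathsf A_N)\le s\min(n,9N)\le9n^{\gamma_0}.
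$$
Under the uniform prior on the two items, every policy has $\Delta=s/2$ and $I=-\log(1-4\xi^2)\le1/(2N)$. The ratio is unbounded in $N$ whenever $\lambda(1-\gamma_0)<1$.

**Problem $\mathsf B_N$.** Set $s=N^{\alpha_0-1}$. The signal names the item with probability $1/N$ and is a common blank symbol otherwise.

Waiting for the name gives $R_n(\mathsf B_N)\le s\min(n,N)\le n^{\alpha_0}$. The first $N$ signals are all blank with probability at least $1/4$. Averaging over the two items gives $R_N^{\rm iid}(\mathsf B_N)\ge N^{\alpha_0}/8$.

### C.3. Problems for the Exponent $\beta$

These problems are omitted if $\beta_0=0$. Set
$$
h=\lfloor2/(1-\beta_0)\rfloor+1,\qquad d=2h+5,\qquad k=hd+1 .
$$
Below, $c_1,c_2,\ldots$ are positive constants depending only on $h$.

**Geometry.** Identify $\Delta_k$ affinely with a simplex $Y\subset(\mathbb R^d)^h$ that contains the product of $h$ unit balls. Let $\Lambda$ be its diameter.

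A standard packing of the sphere gives unit vectors $v_1,\dots,v_N\in\mathbb R^d$ at pairwise distance at least $c_1N^{-1/(d-1)}$. Hence
$$
\langle v_i,v_j\rangle\le1-\kappa\quad(i\ne j),\qquad\text{where }\kappa=c_2N^{-1/(h+2)}\le1 .
$$
For a word $u\in[N]^h$, let $p(u)=(v_{u(1)},\dots,v_{u(h)})\in Y$.

**Problem $\mathsf C_N$.** A family is a rooted tree with all leaves at depth $h$. Each internal node has between 1 and $N$ children, numbered consecutively from 1. The leaves are words $u_1<\dots<u_T$ in lexicographic order.

The family has one item for each $j\in[T]$, with loss
$$
f_j(y)=\frac12+\frac{s}{2\Lambda}\operatorname{dist}(y,U_j),\qquad U_j=\operatorname{conv}\{p(u_j),\dots,p(u_T)\}.
$$
The scale $s\in(0,1]$ is chosen later. This loss has the required form, because
$$
\operatorname{dist}(y,U_j)=\max_{\|e\|\le1}\Big(\langle e,y\rangle-\max_{y'\in U_j}\langle e,y'\rangle\Big),
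$$
and each affine function in this maximum lies in $[-\Lambda,\Lambda]$ on $Y$.

With probability $\rho=1/(2N^h)$, the item's signal names the tree and the index $j$. Otherwise it is the word $u_j$. The naming signals ensure linear independence.

The policy $p(u_T)$ minimizes every loss in the family. The regret is therefore $s/(2\Lambda)$ times the expected sum of distances.

**Lemma C.1.** *We have $R_n^{\rm iid}(\mathsf C_N)\le1+\log n$ and $R_n(\mathsf C_N)\le1/\rho$.*

*Proof.* For the first bound, play $p(u)$, where $u$ is the largest word seen so far. By (4), a constant sequence amounts to drawing items independently from $w(x)$. The distance in round $t$ is zero unless the new index is strictly larger than all previous ones. By exchangeability, this has probability at most $1/t$.

For the second bound, wait for a naming signal and then play $p(u_T)$. ∎

**Lemma C.2.** *For $s=1$ and $n=N^h$, we have $R_n(\mathsf C_N)\ge c_3N^{h-2}-1$.*

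*Proof.* Give each internal node an independent number of children, uniform on $[N]$. Then $\mathbb ET\ge(N/2)^h$. The adversary plays items $1,\dots,T$ and repeats item $T$ in any remaining rounds. Item $j$ is played through any outcome of the first kind associated with it.

Condition on no naming signal occurring. This event has probability at least $1/2$ and is independent of the tree and the learner's randomness. The regret on its complement is nonnegative.

Fix $j$, and condition further on $T\ge j$, on $u_1,\dots,u_j$, and on the learner's randomness. This fixes the policy $y=(y_1,\dots,y_h)$ for round $j+1$, which we choose arbitrarily if $j=n$. Put
$$
X_j=\min\{1,\operatorname{dist}(y,U_{j+1})\},
$$
with $U_{T+1}=\emptyset$ and $X_T=1$.

Write $u=u_j$. For $i\in[h]$, let $E_i$ be the event that the depth-$i$ node on the path to $u$ is the last child of its parent. The parent's number of children is conditionally uniform on $\{u(i),\dots,N\}$. Thus $E_i$ has conditional probability at least $1/N$. Let $E_{h+1}$ be the sure event.

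Define affine functions
$$
q_i(y)=1-\langle y_i,v_{u(i)}\rangle,\qquad Q_i=q_1+\dots+q_i,\qquad Q_0=0,
$$
$$
g_i=Q_i-\frac3\kappa Q_{i-1}\quad(i\le h),\qquad g_{h+1}=\kappa-Q_h .
$$

*On $E_i$, the function $g_i$ is nonpositive on $U_{j+1}$.* Let $u'$ be a later leaf that first differs from $u$ at position $i'$. At $p(u')$, all of $q_1,\dots,q_h$ lie in $[0,2]$. Those before position $i'$ vanish, and $q_{i'}\ge\kappa$. It follows that:

- $g_{h+1}\le0$;
- $g_i=0$ for $i<i'$;
- $g_i\le2-(3/\kappa-1)\kappa\le0$ for $i'<i\le h$.

The event $E_i$ excludes $i'=i$, which proves the claim.

*Some $g_i(y)$ is at least $\theta=(\kappa/3)^{h+1}$.* Suppose $g_i(y)<\theta$ for all $i\le h$. Iterating $Q_i<(3/\kappa)Q_{i-1}+\theta$ gives $Q_h(y)<\theta(3/\kappa)^h=\kappa/3$. Then $g_{h+1}(y)>2\kappa/3\ge\theta$.

Fix an index $i$ with $g_i(y)\ge\theta$. It is determined by our conditioning. Since $g_i$ is $(3\sqrt h/\kappa)$-Lipschitz, on $E_i$ we have
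$$
X_j\ge\frac{(\kappa/3)^{h+2}}{\sqrt h}=\frac{c_4}N .
$$
The conditional expectation of $X_j$ is therefore at least $c_4/N^2$. Summing over $j$ and removing $X_T$ gives
$$
\mathbb E\sum_{j<T}X_j\ge c_4N^{-2}(N/2)^h-1 .
$$
The regret is at least $1/(4\Lambda)$ times the left side. ∎

**Choosing the scale.** Let $r_n(N)$ be the minimax regret of $\mathsf C_N$ at $s=1$. At scale $s$, it is $s\,r_n(N)$.

By Lemma C.1, $r_n(N)$ is bounded in $n$. Hence $m_N=\max_nr_n(N)/n^{\beta_0}$ is attained at some $n_N$. Since $h-2>h\beta_0$, Lemma C.2 gives $m_N\to\infty$. Moreover, $n_N\to\infty$, because $m_N\le n_N^{1-\beta_0}$.

Keep the problems with $m_N\ge1$ and set $s=1/m_N$. Then
$$
R_n(\mathsf C_N)\le n^{\beta_0}\quad\text{for all }n,\qquad\text{with equality at }n=n_N. \tag{6}
$$

### C.4. The Exponents of the Combined Game

Combine all the problems $\mathsf A_N$, $\mathsf B_N$ and $\mathsf C_N$. Equation (5), Section C.2 and Lemma C.1 give $\alpha=\alpha_0$. Together with (6), they give $\beta=\beta_0$. The priors in $\mathsf A_N$ give $\gamma\ge\gamma_0$.

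It remains to bound the information ratio when $1-1/\lambda>\gamma_0$. Fix a prior $\mu$. If the signal laws of its points have different supports, then $I=\infty$ and the ratio is zero. Otherwise, their common support falls into one of three cases.

1. **It meets two problems.** Every point of $\mu$ charges two families, so $\Delta(\cdot,\mu)=0$ by (4).
2. **It lies in some $\mathsf B_N$ or $\mathsf C_N$.** The naming signals force all points of $\mu$ to charge the same items. Either these meet two families, or one policy minimizes all their losses. In both cases the ratio is zero.
3. **It lies in some $\mathsf A_N$.** By (4), the ratio is the same as in the game combining only the problems $\mathsf A_N$. That game has regret at most $1+9n^{\gamma_0}$, so Lemma A.2 bounds the ratio uniformly.

Therefore $\gamma=\gamma_0$. ∎

## Appendix D. Proof of Theorem 4.1

Let $e_1,e_2$ be the pure policies and $\pi_u$ the uniform policy. We have $V(\pi_u,x)=1/2$, and $V(\cdot,x)$ is linear on each side of $\pi_u$. Thus one of these three policies is optimal, and $V_\star\le1/2$.

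### D.1. The Information Ratio Is Bounded

Fix $\mu$, and let
$$
T_x=\sum_{a=1}^2\mathrm{TV}\big(S(a,x),S(a,x_\mu)\big),\qquad\tau=\mathbb E_{x\sim\mu}T_x\le2.
$$
Applying a maximal coupling to each coordinate turns any coupling of the marginals of $x$ into one of the marginals of $x_\mu$, and conversely. The outcome changes with probability at most $T_x$. Hence $|V(\pi,x)-V(\pi,x_\mu)|\le T_x$.

Let $\pi^\circ$ be optimal for $x_\mu$, so that $\Delta(\pi^\circ,\mu)\le2\tau$. The policy $\pi=(1-\tau/2)\pi^\circ+(\tau/2)\pi_u$ has $\Delta(\pi,\mu)\le5\tau/2$. By Pinsker's inequality,
$$
I(\pi,\mu)\ge\frac\tau4\,\mathbb E_{x\sim\mu}T_x^2\ge\frac{\tau^3}4 .
$$
Thus $\Psi^3\le4(5/2)^3<63$.

### D.2. Upper Bounds

**Oblivious adversaries.** Suppose $\nu=\nu(M)<\infty$, and let $x$ have marginals $P,Q$. The max-flow min-cut theorem gives
$$
V(e_1,x)=\min\{2-P(A)-Q(B):M=0\text{ on }A\times B\}. \tag{7}
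$$
We may restrict the minimum to maximal rectangles. Then $A$ is an intersection of sets $\{i:M(i,j)=0\}$.

These intersections form a class of VC dimension at most $\nu$, a fact familiar from concept lattices (Albano and Chornomaz, 2017). Indeed, suppose they shatter $i_1,\dots,i_r$. For each $s$, some intersection omits only $i_s$ among these rows. Some column is then 1 at $i_s$ and 0 at the others, and these columns give an $r\times r$ identity submatrix. The same argument applies to $B$, and to $V(e_2,x)$ with $1-M$ in place of $M$.

We now use block sampling, as in Lugosi et al. (2008). Let $g=\lceil2n^{1/5}\rceil$. Divide time into blocks of length $g^3$, and each block into $g^2$ segments of length $g$. In each segment, choose two distinct rounds uniformly at random for playing arms 1 and 2.

For each arm, this gives $g^2$ independent samples whose average law is the block's marginal. By symmetrization and Dudley's entropy bound, $m$ independent samples have expected uniform deviation $O(\sqrt{\nu/m})$ over a class of VC dimension $\nu$, even when their laws differ. By (7), the plug-in estimates of the three policies' values on the block have expected maximal error $O(\sqrt\nu/g)$.

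In the other rounds, play exponential weights over the three policies, updated after each block with these estimates. Over $r$ blocks, its regret for the estimates is $O(\sqrt r)$.

By concavity, a fixed policy's average loss within a block is at most its value at the block average. The mean of these values over the blocks is at most its value at their overall average. Accounting for the last incomplete block, sampling, estimation and exponential weights gives
$$
R_n=O\Big(g^3+\frac ng+\frac{n\sqrt\nu}g+\sqrt{ng^3}\Big)=O(\sqrt\nu\,n^{4/5}).
$$

**Adaptive adversaries.** If $M$ has finitely many distinct rows, it also has finitely many distinct columns. Merge equal rows and equal columns. This preserves the losses and $V$, since every coupling of the merged marginals lifts to the original ones. The result is a finite game. Every finite game has minimax Rustichini regret $o(n)$ against adaptive adversaries (Rustichini, 1999; see Kwon and Perchet, 2017, for a uniform rate).

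### D.3. Lower Bounds

Each lower bound uses two randomized adversaries with the following properties:

- In world 0, arm 1 always loses.
- In world 1, arm 2 always loses and the benchmark $V_\star$ is zero.
- The laws of the learner's history in the two worlds are within $\delta$ in total variation.

Since $V_\star\le1/2$, the two regrets are at least $\mathbb E_0\sum_t\pi_t(1)-n/2$ and $n-\mathbb E_1\sum_t\pi_t(1)$. One of them is therefore at least $n/4-n\delta/2$. It suffices to make $\delta$ arbitrarily small.

**Identity submatrices, stationary adversary.** Take an identity submatrix indexed by $[2N]$, and a uniformly random subset $J$ of size $N$. In world 0, let $x$ be uniform on $\{(i,i):i\in J\}$. In world 1, let $x$ be uniform on $J\times J^c$, so that $V(e_1,x)=0$.

Draw $n$ independent signals for each arm in advance. In either world, they are all distinct except with probability at most $2n^2/N$. Given that they are distinct, they form a uniformly random tuple of distinct indices, by symmetry. Hence $\delta\le2n^2/N$.

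For complements of identity matrices, exchange the two losses in the argument. Letting $N\to\infty$ completes part 2.

**Identity submatrices, adaptive adversary.** In an identity submatrix of size $2n$, order the indices uniformly at random as $i_1,\dots,i_n,j_1,\dots,j_n$. Play $z_t=(i_t,i_t)$ in world 0 and $z_t=(i_t,j_t)$ in world 1. In either world, each signal is uniform among the indices not yet seen, so $\delta=0$. Complements are handled as before.

**Triangular submatrices, adaptive adversary.** First suppose that responses are real and the smaller response loses. We adapt the interval-narrowing attack of Ben-Eliezer and Yogev (2020).

Start with $J_1=(0,1)$. In round $t$, divide $J_t$ into $N+2$ equal parts using $N+1$ interior points. Choose uniformly one of the $N$ pairs of adjacent interior points. Give arm 1 the lower point in world 0 and the upper point in world 1. Give arm 2 the other point.

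If the learner plays arm 1, let $J_{t+1}$ be the open part immediately below the observed value. If it plays arm 2, use the part immediately above.

The interval $J_t$ is the same function of the history in both worlds. Given the history and the action, the signal is uniform on $N$ of the $N+1$ interior points. Its laws in the two worlds differ by $1/N$ in total variation, so $\delta\le n/N$.

In world 1, $J_{t+1}$ is always the gap between the two responses. Every response of arm 1 therefore exceeds every response of arm 2, and $V_\star(\hat x)=0$.

For fixed $n$ and $N$, this construction uses finitely many real numbers and relies only on strict comparisons. It thus applies inside any sufficiently large submatrix with $M(i,j)=1$ for $i<j$ and $M(i,j)=0$ for $i>j$.

**Completing part 3.** We use the following Ramsey theorem of Ding et al. (1996). For every $r$, a binary matrix with sufficiently many distinct rows contains, after reordering rows and columns, an $r\times r$ submatrix of one of three forms:

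- the identity matrix;
- its complement;
- the triangular matrix with ones exactly on and above the diagonal.

If $M$ has infinitely many distinct rows, one of these forms occurs in arbitrarily large sizes. The corresponding construction gives $R_n^{\rm ada}\ge n/4$. ∎
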